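# ADAPTIVE ONLINE GROUP TESTING: ANYTIME FDR CONTROL UNDER POSITIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online group testing removes false detections from a stream of images. Its Group-BH algorithm controls the false discovery rate (FDR) at each fixed time under positive regression dependence (PRDS). Under the same assumption, we strengthen both the procedure and the guarantee. Our procedure rejects everything that Group-BH or the stronger batch TOAD procedure rejects, and its critical values can exceed theirs by an unbounded factor. It keeps the expected *maximum* false discovery proportion over time below the nominal level. The analysis rests on a necessary and sufficient condition for a monotone online rule to be valid under PRDS. For equal group sizes, our critical values are optimal up to a factor $1/(1-\alpha)$ until about half of the hypotheses are rejected, and up to $2/(1-\alpha)$ afterwards.

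## 1 INTRODUCTION

Object detectors return many boxes that match no object. Anonymous (2026) filters them by online multiple testing. Each detection receives a *p*-value for the null hypothesis that it is genuine, the detections of one image form a group, and rejected detections are discarded. The main result of that paper, its Theorem 9, states that Group-BH at level $\alpha$ satisfies

$$\max_{t\le N}\ \mathbb E[\mathrm{FDP}_t]\le\alpha \tag{1}$$

under PRDS. Here $\mathrm{FDP}_t$ is the false discovery proportion after $t$ of the $N$ groups.

Group-BH uses the level assignment of Zrnic et al. (2020). The TOAD procedure of Fisher (2022), with each deadline at the end of a group, dominates it and also satisfies (1). We call this version batch TOAD. For groups of size one it is LOND (Javanmard & Montanari, 2015; Zrnic et al., 2021).

Two gaps remain. First, (1) concerns times fixed in advance. For $\mathbb E[\max_t\mathrm{FDP}_t]$, the best bound we know for these procedures is $\alpha(1+\log(1/\alpha))$, which Fischer et al. (2024b) prove under a weaker positive dependence condition. At $\alpha=0.05$ this is about $0.20$.

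Second, these procedures budget for the possibility that every hypothesis is null, although more than 80% of a detector's output can be false (Anonymous, 2026). Offline, Goeman (2026) recovers part of this loss under PRDS. Online, Grandhi et al. (2026) obtain critical values close to $\alpha(C+1)/(m-C)$ after $C$ rejections among $m$ planned tests, but assume independence. Their PRDS fallback rule drops to the LOND level or below after every acceptance. Xu et al. (2026) improve LOND-type procedures under arbitrary dependence, starting from e-values or from *p*-values with a harmonic correction. We therefore ask:

> *Can an online procedure adapt to the number of false detections under PRDS alone, never lose a rejection, and remain valid whenever it is stopped?*

Our contributions are as follows.

- We construct such a procedure, Adaptive Group-BH (AG-BH). It dominates Group-BH and batch TOAD and satisfies $\mathbb E[\max_t\mathrm{FDP}_t]\le\alpha$ (Theorem 7). A variant handles unknown group sizes and infinite streams (Proposition 9).
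- We characterize all monotone rules that are valid under PRDS. For these rules, FDR control at the final time already implies control of the expected maximum (Theorem 6).
- We bound what any other procedure can guarantee and show that AG-BH nearly attains the bound (Theorem 8).

## 2 PRELIMINARIES

The hypotheses are indexed by a set $I$, partitioned into nonempty finite groups $G_1,\dots,G_N$ of sizes $n_1,\dots,n_N$. Write $A_t=G_1\cup\dots\cup G_t$ and $A_0=\emptyset$. At time $t$ we observe $(p_i)_{i\in G_t}$ and make final decisions on $G_t$. Let $\mathcal R_t\subseteq A_t$ be the set of all rejections so far. As in the proof of (1), the groups and the set $S\subseteq I$ of true nulls are nonrandom.

**Definition 1** (Error rates (Benjamini & Hochberg, 1995; Fischer et al., 2024b))**.** Let $\mathrm{FDP}_S(R)=|R\cap S|/\max(|R|,1)$ and $\mathrm{FDP}_t=\mathrm{FDP}_S(\mathcal R_t)$. Then

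$$\mathrm{FDR}_t=\mathbb E[\mathrm{FDP}_t],\qquad \mathrm{SupFDR}=\mathbb E\Big[\sup_t\mathrm{FDP}_t\Big].$$

A bound on the SupFDR also bounds the FDR at every random time, including one chosen in hindsight.

**Definition 2** (PRDS model (Benjamini & Yekutieli, 2001))**.** A null set $S$ and a law of $p=(p_i)_{i\in I}$ form a *PRDS model* if, for every $i\in S$:

1. $\mathbb P(p_i\le u)\le u$ for all $u\ge0$;
2. $\mathbb P(p\in D\mid p_i=x)$ is nondecreasing in $x$ for every measurable increasing set $D$.

Conformal *p*-values with a shared calibration set form such a model when the calibration and null scores are i.i.d., continuous, and independent of the other scores (Bates et al., 2023; Anonymous, 2026, Lemma 7).

## 3 METHODOLOGY

We first place Group-BH in a class of rules, then define AG-BH within that class, and finally state its guarantees.

### 3.1 Monotone rules

**Definition 3** (Monotone rule)**.** A *monotone rule* is a family of functions $c_i:2^I\to(0,\infty)$ that do not involve $\alpha$. For $i\in G_t$, the value $c_i(R)$ depends only on $(R\cap A_t)\cup\{i\}$ and is nondecreasing under inclusion.

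At level $\alpha$, the rule sets $\mathcal R_0=\emptyset$ and $\mathcal R_t=\mathcal R_{t-1}\cup K$, where $K$ is the largest subset of $G_t$ with

$$p_i\le\alpha\,c_i(\mathcal R_{t-1}\cup K)\quad\text{for all } i\in K. \tag{2}$$

The rule is *valid* if $\mathrm{FDR}_N\le\alpha$ for every $\alpha\in(0,1)$ and every PRDS model.

The largest $K$ exists because a union of sets satisfying (2) also satisfies it. For $i\in G_t$ and $R\subseteq I$, we use the notation

$$C=|R\cap A_{t-1}|,\qquad k=|(R\cap G_t)\cup\{i\}|,\qquad C'=C+k.$$

Group-BH applies the Benjamini–Hochberg (BH) procedure to $G_t$ at level $\alpha(n_t+C)/(n_tN)$. Batch TOAD uses positive weights with $\sum_iw_i\le1$. Both are monotone rules:

$$c_i^{\mathrm{GBH}}(R)=\frac{(n_t+C)\,k}{n_t^2N},\qquad c_i^{\mathrm{TOAD}}(R)=w_i\,C'. \tag{3}$$

**Lemma 4.** *Let $c$ and $\tilde c$ be monotone rules run at level $\alpha$.*

*(a) If $c\ge\tilde c$ and $p\le\tilde p$, then at every time $c$ applied to $p$ rejects everything that $\tilde c$ applied to $\tilde p$ rejects.*

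*(b) For $i\in G_t$, put $\tau_i=\alpha c_i(\mathcal R_t)$ and $e_i=\mathbb 1\{p_i\le\tau_i\}/\tau_i$. In a PRDS model, $\mathbb E[e_i]\le1$ for every $i\in S$.*

Part (b) is an application of an inequality of Blanchard & Roquain (2008). Both parts are proved in Appendix A.1.

### 3.2 Adaptive online testing procedure

Fix weights with $\sum_iw_i\le1$ and a number $m$ such that $w_i\ge1/m$ for all $i$. In particular, $|I|\le m$. If the total number of hypotheses is known, we may take $m=|I|$ and $w_i=1/m$. To match Group-BH, we take $w_i=1/(n_tN)$ for $i\in G_t$ and $m=Nb$, where $b$ bounds the number of detections per image.

**Definition 5** (AG-BH)**.** AG-BH is the rule $c_i(R)=w_i\,h(C,C')$, where

$$h(C,C')=\min\left\{\frac{mC'}{m-C},\ \frac{m^2}{2m-C-C'}\right\},\qquad 0\le C<C'\le m. \tag{4}$$

The function $h$ is nondecreasing in both arguments, so the rule is monotone. Its first term treats the $C$ earlier rejections as non-nulls and releases their budget. This shape is known from adaptive testing under independence (Blanchard & Roquain, 2009; Gavrilov et al., 2009; Grandhi et al., 2026). The second term takes over when $C+C'>m$. It protects against a run of dependent nulls that raise one another's thresholds.

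---
**Algorithm 1** AG-BH

1. **Input:** *p*-value groups, weights $w_i$, bound $m$, level $\alpha$. Set $C=0$.
2. **for** $t=1,\dots,N$ **do**
3. &emsp;Sort the values $p_i/w_i$, $i\in G_t$, as $q_{(1)}\le\dots\le q_{(n_t)}$.
4. &emsp;Find the largest $k\le n_t$ with $q_{(k)}\le\alpha h(C,C+k)$, or set $k=0$ if there is none.
5. &emsp;Reject the hypotheses with the $k$ smallest values and set $C\leftarrow C+k$.
6. **end for**

---

Like Group-BH, Algorithm 1 needs one sort per group and stores one counter.

### 3.3 Theoretical guarantee for AG-BH

We begin by reducing validity under PRDS to a system of linear inequalities.

**Theorem 6** (Characterization of valid rules)**.** *For a monotone rule $c$, the following are equivalent.*

*(i) The rule is valid.*

*(ii) $\mathrm{SupFDR}\le\alpha$ for every $\alpha\in(0,1)$ and every PRDS model.*

*(iii) For every nonempty $S\subseteq I$ there are numbers $\lambda_i\ge0$, $i\in S$, with $\sum_{i\in S}\lambda_i\le1$ and*

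$$\mathrm{FDP}_S(R)\le\sum_{i\in R\cap S}\frac{\lambda_i}{c_i(R)}\qquad\text{for all }R\subseteq I. \tag{5}$$

The proof is in Appendix A.2. The implication (iii)⇒(ii) follows the e-closure principle (Xu et al., 2025; 2026), with variables $e_i$ of the kind that Goeman (2026) uses offline. The converse uses duality and is analogous to characterizations for arbitrarily dependent e-values (Wang, 2025; Sun & Wang, 2026). The new step is to turn every dual solution into a PRDS model.

The theorem also strengthens earlier results. For example, the fallback rule of Grandhi et al. (2026) with positive weights is monotone, and their Theorem 3 shows that it is valid. It therefore controls the SupFDR. The finality of decisions matters here: if acceptances may be revised, the logarithmic loss can occur even under independence (Fischer et al., 2024b, Theorem 3.5).

Our main result verifies (iii) for AG-BH.

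**Theorem 7** (Anytime global FDR control)**.** *In every PRDS model and for every $\alpha\in(0,1)$, AG-BH satisfies*

$$\mathbb E\Big[\max_{t\le N}\mathrm{FDP}_t\Big]\le\alpha. \tag{6}$$

*On every input and at every time, it rejects everything that batch TOAD with the same weights rejects. With $w_i=1/(n_tN)$, it also rejects everything that Group-BH rejects.*

*The ratio $h(C,C')/C'$ of its critical values to those of batch TOAD exceeds $1$ whenever $C\ge1$. It equals $m/(m-C)$ when $C+C'\le m$, and is always at least $m/(2(m-C))$.*

The proof is in Appendix A.3. The gain is unbounded as the rejected fraction $C/m$ approaches one.

Decreasing $c$ preserves (5), so (6) also holds for Group-BH, batch TOAD and LOND themselves. For the same reason, we may replace $c_i$ by $\min\{c_i,k/n_t\}$ if control within each group is wanted as well. The false discovery proportion in $G_t$ is then at most $(\alpha/n_t)\sum_{i\in G_t\cap S}e_i$, whose mean is at most $\alpha$.

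### 3.4 Optimality

Throughout this subsection, all groups have size $n$, with $m=nN$ and $w_i=1/m$. Let $C<m$ be a multiple of $n$, let $k$ divide $n$, and let $u\in[0,1]$.

We say that a procedure *guarantees $u$ at $(C,k)$* if the following holds whenever the first $C$ *p*-values are zero: in each later group that contains at least $k$ *p*-values in $[0,u]$, it rejects all of them. By monotonicity of $h$, AG-BH guarantees $\min\{1,\alpha h(C,C+k)/m\}$.

**Theorem 8** (Optimality)**.**

*(a) Fix $\alpha\in(0,1)$. Suppose that a procedure, not necessarily monotone or online, has $\mathrm{FDR}_N\le\alpha$ in every PRDS model and guarantees $u$ at $(C,k)$. Then*

$$u\le\frac{\alpha}{1-\alpha}\cdot\frac{C+k}{m-C}. \tag{7}$$

*Thus it exceeds the guarantee of AG-BH by a factor of at most $1/(1-\alpha)$ when $2C+k\le m$, and at most $2/(1-\alpha)$ otherwise.*

*(b) Let $N$ be odd and let $c$ be AG-BH. Every valid monotone rule $\tilde c\ge c$ satisfies $\tilde c_i(I)=c_i(I)$ for all $i$.*

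The proof is in Appendix A.4. Part (b) has two consequences for odd $N$. When $n=1$, AG-BH is admissible among valid rules that depend only on the number of earlier rejections, because every count occurs at $R=I$. When $N\ge5$, deleting the second term of (4) destroys validity, because it increases $c_i(I)$ in group $N-1$.

### 3.5 Unknown group sizes and infinite streams

Adaptation is also possible without $m$. For $i\in G_t$, choose numbers $w_i(d)>0$, nondecreasing in $d\in\{0,\dots,|A_{t-1}|\}$. We interpret $w_i(d)$ as the weight that $i$ could receive if $d$ earlier hypotheses were known to be non-null. We require

$$\sum_t\sum_{i\in G_t\cap S}w_i\big(|A_{t-1}\setminus S|\big)\le1\qquad\text{for every finite }S. \tag{8}$$

**Proposition 9.** *Assume (8), and define*

$$g_i(0)=w_i(0),\qquad g_i(C)=\min_{1\le d\le C}\frac Cd\,w_i(d)\quad(C\ge1).$$

*Then $c_i(R)=C'g_i(C)$ is a monotone rule that dominates batch TOAD with weights $w_i(0)$. It has $\mathrm{SupFDR}\le\alpha$ on any finite or infinite stream whose initial segments are PRDS models.*

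The proof is in Appendix A.5. Two choices satisfy (8).

**Unknown sizes.** Take $w_i(d)=w_i/(1-\Omega_{t-1}(d))$, where $\Omega_{t-1}(d)$ is the sum of the $d$ smallest weights in $A_{t-1}$. Each denominator appearing in (8) is at least $\sum_{j\in S}w_j$. With $w_i=1/(n_tN)$, this rule improves Group-BH using only the inputs that Group-BH uses.

**Unknown horizon.** Number the hypotheses in order of arrival and take $w_i(d)=\gamma_{i-d}$, where $\gamma$ is positive, nonincreasing and sums to at most one. The $j$th element of $S$ contributes at most $\gamma_j$ to (8). Such rank-indexed weights come from Fischer et al. (2024a) and Xu et al. (2026).

To quantify the gain in the second case, let $\gamma_i\propto1/(i\log^2(i+1))$ and $C/i\to\rho\in(0,1)$. Then $\gamma_{i-d}/\gamma_i\sim i/(i-d)$ uniformly in $d\le C$. Hence $g_i(C)/\gamma_i$ tends to $\rho/\max_{0\le x\le\rho}x(1-x)$, which is $1/(1-\rho)$ for $\rho\le1/2$ and $4\rho$ otherwise.

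## 4 NUMERICAL COMPARISON

Table 1 evaluates the critical values for 1,000 images with 100 detections each. Its entries come from (3), (4) and (7). We report no experiments with trained detectors.

**Table 1:** Critical value for the 50th smallest *p*-value of a group after $C$ earlier rejections, with $\alpha=0.05$ and $m=10^5$.

| $C/m$ | Group-BH | Batch TOAD | AG-BH | Upper bound (7) |
|---|---|---|---|---|
| 0.2 | 0.0050 | 0.0100 | **0.0125** | 0.0132 |
| 0.4 | 0.0100 | 0.0200 | **0.0334** | 0.0351 |
| 0.6 | 0.0150 | 0.0300 | **0.0625** | 0.0790 |
| 0.8 | 0.0200 | 0.0400 | **0.1252** | 0.2107 |
| 0.9 | 0.0225 | 0.0450 | **0.2506** | 0.4739 |

Once $C\ge m/2$, the critical values of AG-BH exceed $\alpha$, which those of offline BH never do. As a favorable example, suppose that the first 600 images contain only false detections with $p=0$, and that each later image contains 80 false detections with $p=0.06$. Group-BH, batch TOAD and offline BH retain all 32,000 of the latter. AG-BH removes all of them.

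When $C/m$ is small, the gain over batch TOAD is small. Theorem 8(a) shows that little more can be guaranteed in that range.

## 5 CONCLUSION

Under the PRDS assumption of Group-BH, critical values can adapt to the number of non-nulls while the expected maximum false discovery proportion stays below $\alpha$. Theorem 6 identifies exactly which monotone rules have this guarantee. Our optimality results concern count-based guarantees over the whole PRDS class. They leave room for procedures that use the magnitudes or arrangement of earlier *p*-values, or the additional structure of conformal *p*-values.

## A OMITTED PROOFS

### A.1 Proof of Lemma 4

*Proof.* (a) Suppose that $\mathcal R_{t-1}\supseteq\tilde{\mathcal R}_{t-1}$, and let $\tilde K$ be the set that the second run rejects in $G_t$. For $i\in\tilde K$,

$$p_i\le\tilde p_i\le\alpha\tilde c_i(\tilde{\mathcal R}_{t-1}\cup\tilde K)\le\alpha c_i(\mathcal R_{t-1}\cup\tilde K).$$

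Thus $\tilde K$ satisfies (2) in the first run, and $\mathcal R_t\supseteq\tilde{\mathcal R}_t$. The claim follows by induction.

(b) By (a), $\tau_i$ is a nonincreasing function of $p$. Let $0<a_1<\dots<a_L$ be its possible values. Each event $\{\tau_i\le a_\ell\}$ is increasing in $p$. Put

$$Q_\ell(u)=\mathbb P(\tau_i\le a_\ell\mid p_i\le u),$$

with value zero if $\mathbb P(p_i\le u)=0$. By PRDS, $Q_\ell(u)$ averages a nondecreasing function of $p_i$ over $\{p_i\le u\}$, so it is nondecreasing in $u$. With $Q_0=0$ and $a_0=0$,

$$\mathbb E[e_i]=\sum_{\ell=1}^L\frac{\mathbb P(p_i\le a_\ell)}{a_\ell}\big[Q_\ell(a_\ell)-Q_{\ell-1}(a_\ell)\big]\le\sum_{\ell=1}^L\big[Q_\ell(a_\ell)-Q_{\ell-1}(a_{\ell-1})\big]\le1.\qquad\square$$

### A.2 Proof of Theorem 6 (Characterization of valid rules)

*Proof.* The implication (ii)⇒(i) is immediate.

**(iii)⇒(ii).** We may assume that the null set $S$ is nonempty. If $i\in\mathcal R_t\cap G_s$, then $s\le t$ and $\mathcal R_t\cap A_s=\mathcal R_s$. Therefore $\alpha c_i(\mathcal R_t)=\tau_i\ge p_i$, and $1/c_i(\mathcal R_t)=\alpha e_i$. Applying (5) to $R=\mathcal R_t$ gives

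$$\mathrm{FDP}_t\le\alpha\sum_{i\in S}\lambda_ie_i.$$

The right side does not depend on $t$, and its mean is at most $\alpha$ by Lemma 4(b).

**(i)⇒(iii).** Suppose that (iii) fails for some $S$. We construct a PRDS model with null set $S$ in which $\mathrm{FDR}_N>\alpha$ for all small $\alpha$.

*Step 1: duality.* Minimize $\sum_{i\in S}\lambda_i$ over $\lambda\ge0$ subject to (5). This linear program is feasible, and its value exceeds one. By strong duality, there are $y_R\ge0$, indexed by the sets $R$ that meet $S$, such that

$$\sum_{R\ni i}\frac{y_R}{c_i(R)}\le1\quad(i\in S),\qquad \sum_Ry_R\,\mathrm{FDP}_S(R)>1. \tag{9}$$

Increase the variables $y_{\{i\}}$, $i\in S$, until all constraints on the left are equalities. The inequality on the right is preserved. Let $\mathcal F=\{R:y_R>0\}$.

*Step 2: the model.* We use minima of scaled exponential variables, a classical construction (Esary & Marshall, 1974). Let $E_R$, $R\in\mathcal F$, be independent exponential variables with rates $y_R$. For every $i\in I$, set

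$$X_i=\min_{R\in\mathcal F:\ i\in R}c_i(R)E_R,\qquad p_i=1-e^{-X_i},$$

where an empty minimum is $+\infty$.

Fix $i\in S$. The variables $c_i(R)E_R$ with $R\ni i$ are independent exponentials whose rates sum to one. Hence $X_i$ is standard exponential and $p_i$ is uniform.

By memorylessness, the vector of overshoots $O_R=c_i(R)E_R-X_i$, $R\ni i$, is independent of $X_i$. The variables $E_R$ with $R\not\ni i$ are independent of both. We can therefore realize the conditional laws given $X_i=x$ on one probability space by setting $E_R=(x+O_R)/c_i(R)$ for $R\ni i$ and leaving the other variables unchanged. Every coordinate of $p$ is then nondecreasing in $x$. Since $p_i$ is strictly increasing in $X_i$, this proves PRDS.

*Step 3: the FDR.* Let $\underline c$ and $\bar c$ be the smallest and largest values of the rule. Put $M=2\bar c/\underline c$, and take $\alpha<\min\{1,1/(2\bar c)\}$. The events

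$$B_R=\{E_R\le\alpha\}\cap\bigcap_{R'\in\mathcal F\setminus\{R\}}\{E_{R'}>M\alpha\},\qquad R\in\mathcal F,$$

are disjoint, and $\mathbb P(B_R)/\alpha\to y_R$ as $\alpha\to0$.

On $B_R$, each $i\notin R$ has $X_i>2\alpha\bar c$. Since $1-e^{-x}>x/2$ on $(0,1]$, we obtain $p_i>\alpha\bar c$, so $i$ is not rejected. Each $i\in R$ has $p_i\le X_i\le\alpha c_i(R)$. By induction on $t$, the set $R\cap G_t$ satisfies (2) and $\mathcal R_t=R\cap A_t$. Thus $\mathcal R_N=R$ on $B_R$, and (9) yields

$$\liminf_{\alpha\to0}\frac{\mathrm{FDR}_N}{\alpha}\ge\sum_{R\in\mathcal F}y_R\,\mathrm{FDP}_S(R)>1.$$

This contradicts (i). □

### A.3 Proof of Theorem 7 (Anytime global FDR control)

*Proof.* We use the identity

$$y(2m-x-y)-m(m-x)=(m-y)(x+y-m). \tag{10}$$

**Comparison of critical values.** We have $C'(2m-C-C')\le C'(2m-C')\le m^2$. Hence both terms of (4) are at least $C'$, strictly so if $C\ge1$. Also, $(n_t+C)k/n_t\le C+k$ because $k\le n_t$. Both containment claims now follow from (3) and Lemma 4(a).

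By (10) with $(x,y)=(C,C')$, the first term of (4) attains the minimum when $C+C'\le m$, and the second attains it when $C+C'\ge m$. Both terms are at least $mC'/(2(m-C))$, since $C<C'\le m$. This proves the claims about the ratio.

**Error control.** We verify Theorem 6(iii). Fix a nonempty $S$, and set $W=\sum_{i\in S}w_i$ and $\lambda_i=w_i/W$. Fix $R\subseteq I$, and write

$$r=|R|,\qquad d=|R\setminus S|,\qquad C_t=|R\cap A_t|.$$

If $d=r$, then (5) is trivial, so assume $d<r$. At least $d$ hypotheses lie outside $S$, and each has weight at least $1/m$. Therefore $W\le(m-d)/m$.

List the elements of $R$ in group order. If the $j$th element $i$ lies in $G_t$, put

$$f_j=\frac{w_i}{c_i(R)}=\frac1{h(C_{t-1},C_t)}.$$

Monotonicity of $h$ gives $f_1\ge\dots\ge f_r$. Exactly $r-d$ elements of $R$ belong to $S$, so

$$\sum_{i\in R\cap S}\frac{\lambda_i}{c_i(R)}\ge\frac{m}{m-d}\sum_{j=d+1}^rf_j.$$

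Since $\mathrm{FDP}_S(R)=(r-d)/r$, it suffices to prove

$$\sum_{j=d+1}^rf_j\ge\frac{(m-d)(r-d)}{mr}. \tag{11}$$

Let $x_0=d$, and let $x_1<\dots<x_L=r$ be the distinct values of $C_t$ that exceed $d$. For $x_{\ell-1}<j\le x_\ell$, we have $f_j\ge1/h(x_{\ell-1},x_\ell)$. This is an equality for $\ell\ge2$. For $\ell=1$, it holds because the count before that group is at most $d$. Consequently,

$$\sum_{j=d+1}^rf_j\ge\Sigma:=\sum_{\ell=1}^L(x_\ell-x_{\ell-1})\max\left\{\frac{m-x_{\ell-1}}{mx_\ell},\ \frac{2m-x_{\ell-1}-x_\ell}{m^2}\right\}.$$

*Case 1: $d=0$.* The first summand is at least one, which is the right side of (11).

*Case 2: $d\ge1$ and $d+r\le m$.* Every $x_{\ell-1}$ lies in $[d,m-d]$, so $x_{\ell-1}(m-x_{\ell-1})\ge d(m-d)$. Using the first entry of each maximum,

$$\Sigma\ge\sum_{\ell=1}^L\frac{x_{\ell-1}(m-x_{\ell-1})}{m}\left(\frac1{x_{\ell-1}}-\frac1{x_\ell}\right)\ge\frac{d(m-d)}m\left(\frac1d-\frac1r\right)=\frac{(m-d)(r-d)}{mr}.$$

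*Case 3: $d+r>m$.* Using the second entry of each maximum,

$$\Sigma\ge\sum_{\ell=1}^L\frac{(m-x_{\ell-1})^2-(m-x_\ell)^2}{m^2}=\frac{(r-d)(2m-d-r)}{m^2}\ge\frac{(m-d)(r-d)}{mr}.$$

The last step follows from (10) with $(x,y)=(d,r)$, because $r\le m$.

This proves (11) in all cases, and Theorem 6 gives (6). □

### A.4 Proof of Theorem 8 (Optimality)

*Proof.* (a) Let the first $C$ hypotheses be non-null with *p*-values zero. Split each later group into blocks of size $k$, giving $J=(m-C)/k$ blocks of nulls. Give all hypotheses in a block the same uniform *p*-value, independently across blocks. This is a PRDS model.

The number $B$ of blocks with value at most $u$ is binomial with parameters $(J,u)$. The procedure rejects all of these blocks, so $\mathrm{FDP}_N\ge kB/(C+kB)$ when $B\ge1$. Let $B'$ be binomial with parameters $(J-1,u)$, and put $z=Jku=(m-C)u$. The identity $j\,\mathbb P(B=j)=Ju\,\mathbb P(B'=j-1)$ and Jensen's inequality give

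$$\alpha\ge\mathrm{FDR}_N\ge z\,\mathbb E\left[\frac1{C+k+kB'}\right]\ge\frac{z}{C+k+z}.$$

Rearranging gives (7). The two factors follow from the bounds on $h(C,C')/C'$ in Theorem 7.

(b) Let $t\le(N+1)/2$, $C=(t-1)n$ and $S=I\setminus A_{t-1}$. Then $2C+n\le m$. Let $\lambda$ be the weights that Theorem 6(iii) provides for $\tilde c$ and $S$.

For $j\in S$, take $R=A_{t-1}\cup\{j\}$. Since $\tilde c_j(R)\ge c_j(R)=(C+1)/(m-C)$, inequality (5) forces $\lambda_j\ge1/(m-C)$. As $|S|=m-C$, every $\lambda_j$ equals $1/(m-C)$.

Now take $R=A_t$ in (5):

$$\frac n{C+n}\le\frac1{m-C}\sum_{i\in G_t}\frac1{\tilde c_i(I)}\le\frac1{m-C}\sum_{i\in G_t}\frac1{c_i(I)}=\frac n{C+n}.$$

Hence $\tilde c_i(I)=c_i(I)$ in the first $(N+1)/2$ groups.

Finally, take $t=(N+1)/2$ and $R=I$. In every group $s\ge t$, the counts before and after the group sum to $(2s-1)n\ge m$, so the second term of (4) applies. Telescoping as in Case 3 above gives $\sum_{i\in S}1/c_i(I)=(m-C)^2/m$. By (5),

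$$\frac{m-C}m\le\frac1{m-C}\sum_{i\in S}\frac1{\tilde c_i(I)}\le\frac1{m-C}\sum_{i\in S}\frac1{c_i(I)}=\frac{m-C}m.$$

Equality therefore holds in the remaining groups as well. □

### A.5 Proof of Proposition 9

*Proof.* We have $g_i(1)=w_i(1)\ge g_i(0)$. For $C\ge1$, we have $g_i(C)\le w_i(C)\le w_i(C+1)$, so

$$g_i(C+1)=\min\left\{\frac{C+1}C\,g_i(C),\ w_i(C+1)\right\}\ge g_i(C).$$

The rule is therefore monotone, and $c_i(R)\ge C'w_i(0)$. Lemma 4(a) gives the domination.

For a finite stream, we verify Theorem 6(iii) with $\lambda_i=w_i(|A_{t-1}\setminus S|)$ for $i\in G_t\cap S$. These weights sum to at most one by (8). Fix $R$ and put $F_t=\mathrm{FDP}_S(R\cap A_t)$. Since $F_0=0$, inequality (5) follows by summation once we show

$$F_t-F_{t-1}\le\sum_{i\in R\cap S\cap G_t}\frac{\lambda_i}{c_i(R)}. \tag{12}$$

This is trivial if $R\cap G_t=\emptyset$. Otherwise, let

$$k=|R\cap G_t|,\qquad v=|R\cap S\cap G_t|,\qquad C=|R\cap A_{t-1}|,\qquad d=|(R\cap A_{t-1})\setminus S|,$$

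and $C'=C+k$. If $C=0$, the left side of (12) is $v/k$, and each of the $v$ summands is at least $1/k$.

If $C\ge1$, then $d\le C$ and $v\le k$ give

$$1-F_t=\frac{d+k-v}{C'}\ge\frac dC\cdot\frac{C'-v}{C'}.$$

Since $1-F_{t-1}=d/C$, we obtain $F_t-F_{t-1}\le dv/(CC')$. This proves (12) when $d=0$. When $d\ge1$, we have $d\le|A_{t-1}\setminus S|$, and hence

$$c_i(R)\le\frac{CC'}d\,w_i(d)\le\frac{CC'}d\,\lambda_i.$$

Each summand in (12) is then at least $d/(CC')$, as required.

For an infinite stream, apply the finite result to the first $N$ groups and let $N\to\infty$ by monotone convergence. □
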